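\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Computing the flat distance between Radon measures on $\mathbb{R}$\\ faster and with sublinear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the exact flat (bounded Lipschitz) distance between two measures supported on $n$ sorted points of the line. With read-only input and $O(S)$ cells of working memory, where $\log^3 n\le S\le n$, it takes time $O(n\log^* S+n\log n/\log S)$. For arbitrary real masses this gives time $O(n\log^* n)$ with memory $n^{o(1)}$, or time $O(n\log n/\log\log n)$ with polylogarithmic memory. If the masses are machine integers, the first term disappears, and the distance is computed in optimal time $O(n)$ with memory $O(n^{\varepsilon})$ for every fixed $\varepsilon>0$. The earlier time bounds, $O(n\log n)$ and $O(n\log\log n)$, were obtained with linear memory.
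\end{abstract}

\section{Introduction}

The flat metric compares measures whose total masses may differ. It is a standard tool in the theory of structured population models \cite{GLMC} and a natural measure of error for particle methods such as the Escalator Boxcar Train \cite{EBT}. On the line, the $1$-Wasserstein distance between two sorted discrete measures is found in linear time and constant memory. The known algorithms for the flat distance cost more in both respects.

Jab{\l}o\'nski and Marciniak-Czochra \cite{JMC} compute the flat distance in time $O(n\log n)$ by keeping a concave function, with up to $n$ linear pieces, in a search tree. The best bound we know of in the literature is $O(n\log\log n)$. It follows by duality from the algorithm of Kolmogorov, Pock and Rol\'{\i}nek \cite{KPR} for total variation on a chain, which also uses linear memory. Related problems include unbalanced transport on trees \cite{SYK} and partial matchings on the line \cite{Partial}.

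We improve the time and the memory together. With $O(S)$ cells of memory the flat distance is computed exactly in time
\[
O\Big(n\log^* S+n\,\frac{\log n}{\log S}\Big)\ \text{ for real masses},\qquad
O\Big(n\,\frac{\log n}{\log S}\Big)\ \text{ for machine integers}.
\]
Logarithms are binary, and $\log^*$ is the iterated logarithm. The precise statement is Theorem \ref{main}. The first bound is the one that Frederickson \cite{Fred} obtained for the median of $n$ numbers in read-only memory. Finding a median is a special case of the problem our algorithm solves.

The dual problem can be studied through the level sets of its solution, following Hochbaum \cite{Hoch}. Ordinarily one level set is computed at a time, with a common threshold for all points. We divide the points into blocks and let every block choose its own threshold. The resulting binary problem does not describe a level set, but it always gives the correct answer at both ends of at least one block, and such a block can be found quickly (Lemma \ref{safe}). Hence each block can run a binary search of its own, and it is never evaluated at the thresholds of the others.

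The other ingredients are borrowed. Solving first at sparse positions and then between them is the scheme of \cite{KPR}. Comparing representatives and acting on the extreme one is familiar from selection in sorted columns \cite{FJ}. Our quantile summaries are those of Munro and Paterson \cite{MP}, and the idea of enlarging them as candidates become rare is due to Frederickson \cite{Fred}. For integer masses we use the ordered sets of P\u{a}tra\c{s}cu and Thorup \cite{PT}.

Section \ref{Metric} contains the dual representation, the properties of its minimizer and a comparison of the bounds. Section \ref{Algorithms} gives the algorithms, a pseudocode and the analysis of complexity.

\section{Flat metric on the space of Radon measures}\label{Metric}

\subsection{Flat metric}

\begin{definition}
For finite Radon measures $\mu,\nu$ on $\mathbb R$, put
\[
F(\mu,\nu)=\sup\Big\{\int_{\mathbb R} f\,d(\mu-\nu):\ \|f\|_\infty\le1,\ \mathrm{Lip}(f)\le1\Big\}.
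\]
\end{definition}

As in \cite{JMC}, the input is discrete and sorted:
\[
\mu-\nu=\sum_{i=1}^n a_i\delta_{x_i},\qquad x_1\le\dots\le x_n,\qquad n\ge2.
\]
Write $d_i=x_{i+1}-x_i$, $A_0=0$ and $A_i=a_1+\dots+a_i$. The symbol $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise.

\subsection{Dual representation}

\begin{definition}
A \emph{chain} is an interval $I=\{p,\dots,p'\}\subseteq\{1,\dots,n-1\}$, whose elements are called \emph{sites}, together with two boundary values $b,b'$. Its energy is
\[
E_I(v)=|v_p-b|+|v_{p'}-b'|+\sum_{i\in I}d_i|v_i-A_i|+\sum_{i=p}^{p'-1}|v_{i+1}-v_i|,\qquad v\in\mathbb R^I.
\]
The terms of the last sum are \emph{links}. Every other term has the form $\omega|v_i-\kappa|$, and we call $\kappa$ a \emph{key} of weight $\omega$ at site $i$. The \emph{full chain} has $I=\{1,\dots,n-1\}$, $b=0$ and $b'=A_n$.
\end{definition}

The next lemma is the discrete form of a known duality, see for example \cite{PR}.

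\begin{lemma}\label{dual}
$F(\mu,\nu)$ is the minimum of the energy of the full chain.
\end{lemma}
\begin{proof}
By linear interpolation, $F(\mu,\nu)$ is the maximum of $\sum a_if_i$ subject to $|f_i|\le1$ and $|f_i-f_{i+1}|\le d_i$. The dual linear program minimizes $\sum|e_i|+\sum d_i|g_i|$ subject to $a_i=e_i+g_i-g_{i-1}$ and $g_0=g_n=0$. Substitute $v_i=A_i-g_i$, so that $e_i=v_i-v_{i-1}$, $v_0=0$ and $v_n=A_n$.
\end{proof}

The energy of a chain is convex and coercive, and $E_I(v\wedge v')+E_I(v\vee v')\le E_I(v)+E_I(v')$. It therefore has a coordinatewise least minimizer. This is the unique lexicographic minimizer of the pair $(E_I(v),\sum_i v_i)$. By convexity, a local lexicographic minimizer of this pair is a global one.

Let $u$ be the least minimizer of the full chain, and let $M=1+\max_i|A_i|$. Then $|u_i|<M$ for all $i$, since truncating a vector to $[1-M,M-1]$ strictly lowers the energy whenever it changes the vector. Call a chain \emph{valid} if its least minimizer is the restriction of $u$.

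\begin{lemma}\label{cut}
Each of the following operations turns a valid chain into valid chains.
\begin{itemize}
\item[(a)] If $u_i\ne u_{i+1}$, cut the chain between $i$ and $i+1$. The side with the smaller value receives the boundary value $M$, and the other side receives $-M$. The total energy at $u$ increases by $2M$.
\item[(b)] Remove an interval $C$ on which $u$ equals a constant $\kappa$, and give each adjacent part the boundary value $\kappa$. The total energy at $u$ decreases by the terms of the keys in $C$.
\end{itemize}
\end{lemma}
\begin{proof}
If $u_i<u_{i+1}$, then $|v_{i+1}-v_i|=|v_i-M|+|v_{i+1}+M|-2M$ near $u$. So $u$ remains a local lexicographic minimizer. The case $u_i>u_{i+1}$ is symmetric. Operation (b) fixes some coordinates at their optimal values.
\end{proof}

\subsection{Bounds for the least minimizer}

Give every key of a chain a \emph{vote} in $\{0,1\}$. For a labelling $y\in\{0,1\}^I$, let $H(y)$ be obtained from $E_I(y)$ by replacing each key with its vote. The function $H$ is submodular, so it also has a least minimizer.

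\begin{lemma}\label{compare}
Let $v$ and $y$ be the least minimizers of $E_I$ and $H$. Let $J$ be a maximal interval on which $y$ is constant, and let $t\in\mathbb R$.
\begin{itemize}
\item[(a)] Suppose that $y=1$ on $J$ and that every key $\kappa$ with vote $1$ at a site $i\in J$ satisfies $\kappa>t$ or $\kappa>v_i$. Then $v>t$ on $J$.
\item[(b)] Suppose that $y=0$ on $J$ and that every key $\kappa$ with vote $0$ at a site $i\in J$ satisfies $\kappa<t$ or $\kappa<v_i$. Then $v<t$ on $J$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Assume that $Z=\{i\in J:v_i\le t\}$ is nonempty. Let $\Delta$ be the right derivative of $E_I(v+\tau\mathbf 1_Z)$ at $\tau=0$, and let $\Delta'=H(y-\mathbf 1_Z)-H(y)$. Since $y$ is least, $\Delta'>0$. Compare the contributions of single terms.
\begin{itemize}
\item A key at $i\in Z$ with vote $1$ exceeds $v_i$. It contributes $\omega$ to $\Delta'$ and $-\omega$ to $\Delta$.
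\item A key in $Z$ with vote $0$ contributes $-\omega$ to $\Delta'$ and at most $\omega$ to $\Delta$.
\item A link from $Z$ to $J\setminus Z$ contributes $1$ to $\Delta'$ and $-1$ to $\Delta$.
\item A link from $Z$ to $I\setminus J$ contributes $-1$ to $\Delta'$ and at most $1$ to $\Delta$.
\end{itemize}
Hence $\Delta\le-\Delta'<0$, which contradicts the optimality of $v$.

(b) Take $Z=\{i\in J:v_i\ge t\}$, and on $Z$ lower $v$ and raise $y$. Now $\Delta'\ge0$, and the same comparison gives $\Delta\le0$. Since $E_I$ is piecewise linear, a nonempty $Z$ would give a minimizer below $v$.
\end{proof}

If $t$ is not a key and all votes are $[\kappa>t]$, we recover the threshold property of \cite{Hoch}:
\begin{equation}\label{level}
v_i\ne t\quad\text{and}\quad y_i=[v_i>t]\qquad(i\in I).
\end{equation}
In particular, every coordinate of $v$ equals some key of the chain.

For an interval $B=\{p,\dots,p'\}$ of a chain, let $H_B$ be the sum of the terms of $H$ that involve only sites of $B$. Let $Q_B(\alpha,\beta)$ be the minimum of $H_B$ subject to $y_p=\alpha$ and $y_{p'}=\beta$. In terms of the $(\min,+)$ matrix product,
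\begin{equation}\label{product}
Q_B=T_p\otimes L\otimes T_{p+1}\otimes\dots\otimes L\otimes T_{p'},\qquad
L=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
Here $T_i(\alpha,\alpha)$ is the cost of the keys at $i$ when $y_i=\alpha$, and the other entries of $T_i$ are $+\infty$.

\subsection{Comparison of the algorithms}

Table \ref{Table} compares the earlier bounds with three cases of Theorem \ref{main}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Masses & Time & Memory\\
\hline
\cite{JMC} & real & $O(n\log n)$ & $O(n)$\\
\cite{KPR} with Lemma \ref{dual} & real & $O(n\log\log n)$ & $O(n)$\\
\hline
Theorem \ref{main}(a), $S=\log^3n$ & real & $O(n\log n/\log\log n)$ & $O(\log^3 n)$\\
Theorem \ref{main}(a), $S=n^{1/\log^*n}$ & real & $O(n\log^*n)$ & $n^{o(1)}$\\
Theorem \ref{main}(b), $S=n^\varepsilon$ & machine integers & $O(n)$ & $O(n^\varepsilon)$\\
\hline
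\end{tabular}
\caption{Exact algorithms for the flat distance with sorted input.}\label{Table}
\end{table}

\section{Computational algorithms}\label{Algorithms}

The arrays $(x_i)$ and $(a_i)$ are read-only with random access, and the output is write-only. A memory cell holds a real number or an index. Real numbers are added, subtracted and compared at unit cost. They are multiplied only when terms of the final energy are summed.

By \emph{machine integers} we mean integers of $w\ge\log n$ bits, on a machine that also performs the standard operations on $w$-bit words, including multiplication. This covers masses in fixed-point format. The positions may still be real.

\begin{theorem}\label{main}
Let $\log^3n\le S\le n$. There is a deterministic algorithm with $O(S)$ cells of working memory that computes $F(\mu,\nu)$ exactly and outputs all pairs $(i,u_i)$. Its running time is
\begin{itemize}
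\item[(a)] $O(n\log^*S+n\log n/\log S)$ for real masses,
\item[(b)] $O(n\log n/\log S)$ if the masses are machine integers.
\end{itemize}
\end{theorem}

Throughout the proof $q=\max(8,\lceil S^{1/3}\rceil)$, so that $q\ge\lceil\log n\rceil$.

\subsection{Computing the flat distance for real masses}

\subsubsection{Reduction to searches in blocks}

All keys that occur are among $A_0,\dots,A_n,\pm M$. Let $\eta>0$ be less than half the smallest nonzero difference between these numbers. A \emph{threshold} is a number $\kappa\pm\eta$ with $\kappa$ a key. We store only $\kappa$ and the sign, so $\eta$ is never computed. We also store the partial sum $A_p$ at the first site $p$ of every interval in use. The other keys of the interval can then be read in one scan.

The algorithm keeps valid chains, each divided into intervals called \emph{blocks}. A block $B$ has a \emph{window} $W_B$. This is an open interval, with ends among $A_0,\dots,A_n,\pm M$, which contains $u_i$ for all $i\in B$. A key in $B$ is \emph{live} if it lies in $W_B$, and $B$ is \emph{active} if it has a live key. The keys $\pm M$ are never live.

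Every valid chain has an active block. Otherwise no key would equal the value of $u$ at its site, so $E_I(u+\tau\mathbf 1)$ would be affine near $\tau=0$. This is impossible at a least minimizer.

Each active block $B$ has a current threshold $\theta_B\in W_B$, and its keys vote $[\kappa>\theta_B]$. In an inactive block, keys above the window vote $1$ and keys below it vote $0$. These votes define $H$ and the matrices $Q_B$.

\begin{lemma}\label{safe}
Consider a valid chain with $k\ge2$ blocks, and let $y$ be the least minimizer of $H$. There is an active block $B$ such that $y_i=[u_i>\theta_B]$ at both end sites of $B$.

The matrices and thresholds of the blocks can be stored in $O(k)$ cells so that such a block and its two labels are found in time $O(\log^3k)$. Replacing, inserting or deleting a block, or cutting the chain between two blocks, takes time $O(\log k)$.
\end{lemma}
\begin{proof}
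List the labels of the first and the last site of every block, in order. The list has $2k$ entries. A \emph{run} is a maximal constant stretch of the list, and it \emph{touches} a block if it contains one of its two entries. For active blocks $G,G'$, say that $G$ \emph{dominates} $G'$ in a run of ones if $\theta_G\le\theta_{G'}$, and in a run of zeros if $\theta_G\ge\theta_{G'}$.

An active block is \emph{left-safe} if, in the run containing its first entry, it dominates all active blocks to its left that this run touches. \emph{Right-safe} is defined symmetrically, with the last entry.

\emph{A block $B$ with both properties is as required.} Consider the run containing the first entry of $B$. If it touches a block to the right of $B$, it also contains the last entry of $B$. So $B$ dominates all active blocks touched by this run. The maximal interval $J$ on which $y$ is constant and which contains the first site of $B$ meets only blocks touched by the run.

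Suppose that $y=1$ on $J$, and take a key $\kappa$ with vote $1$ at a site $i\in J$ of a block $G$. If the key is live, then $\kappa>\theta_G\ge\theta_B$. If not, it lies above $W_G$, so $\kappa>u_i$. Lemma \ref{compare}(a) gives $u>\theta_B$ on $J$. The case $y=0$ follows in the same way from Lemma \ref{compare}(b). The argument for the last site of $B$ is symmetric.

\emph{Finding such a block.} Number the blocks from left to right. We keep a left-safe block $e$ and a right-safe block $f\ge e$, starting with the first and the last active block. If $e<f$, let $j$ be the last active block with $j\le(e+f)/2$, and let $P$ be the run containing the last entry of $j$. Among the active blocks in $[e,f]$ touched by $P$, choose $g$ dominating all the others.

If $g\le j$, the last entry of $g$ lies in $P$. If $P$ extends beyond block $f$, then it contains the last entry of $f$, so $f$ dominates the remaining active blocks touched on the right, and $g$ dominates $f$. Thus $g$ is right-safe, and we replace $f$ by $g$. If $g>j$, the first entry of $g$ lies in $P$. By the symmetric argument $g$ is left-safe, and we replace $e$ by $g$. In this case $g>(e+f)/2$ by the choice of $j$. Either way $f-e$ is at least halved, so $e=f$ after $O(\log k)$ steps.

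\emph{Implementation.} Consecutive entries of the list are joined alternately by a matrix $Q_G$ and by $L$. Replace the cost $Q_G(\alpha,\beta)$ by the pair $(Q_G(\alpha,\beta),\alpha+\beta)$, give the entries of $L$ the second component $0$, and compare lexicographically. The list of $y$ is then the unique optimal list.

Keep these matrices at the leaves of a balanced tree. A node stores the product of its matrices, the sums of their $(0,0)$ entries and of their $(1,1)$ entries, the numbers of its blocks and active blocks, and its active blocks with the smallest and the largest threshold. The stated updates are standard.

A given stretch of the list is constant and equal to $\alpha$ exactly when imposing this condition leaves the optimal cost unchanged. This is tested in time $O(\log k)$ from a prefix product, a sum of diagonal entries and a suffix product. Binary search thus finds the ends of $P$ in time $O(\log^2k)$, and a range query finds $g$.
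\end{proof}

Each block prepares its thresholds in advance. Let $\ell=|B|$, and let $r$ be the number of sites $i\in B$ with $A_i\in W_B$. Boundary keys are not counted in $r$.

\begin{definition}
A \emph{table of order $s\ge2$} for an active block $B$ consists of the following.
\begin{itemize}
\item A sorted list of $O(\min(r,s)+1)$ distinct live keys, called \emph{pivots}, which includes all live boundary keys. Each component of $W_B\setminus\{\text{pivots}\}$ must contain $A_i$ for at most $r/s$ sites $i\in B$.
\item The matrix $Q_B$ for each threshold $\kappa\pm\eta$ with $\kappa$ a pivot.
\end{itemize}
\end{definition}

\begin{lemma}\label{tables}
A table of order $s$ can be built in time $O(\ell+r\log s)$ and memory $O(s\log^2n)$.
\end{lemma}
\begin{proof}
\emph{Pivots.} If $r\le s$, take all live keys. Otherwise put $h=\lfloor\log r\rfloor+1$, and use buffers $j=0,\dots,h-1$ of capacities $k_j=12s\min((j+1)^2,h)$. An element of buffer $j$ has multiplicity $2^j$. Feed the live $A_i$ to buffer $0$. Whenever a buffer is full, sort it, pass the elements in even positions to the next buffer, and empty it. The total multiplicity is preserved, so the last buffer never fills.

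Emptying buffer $j$ changes the total multiplicity below any threshold by at most $2^j$, and it happens at most $r/(2^jk_j)$ times. The total error is therefore at most
\[
\sum_j\frac r{k_j}\le\frac r{12s}\Big(\frac{\pi^2}6+1\Big)\le\frac r{4s}.
\]
The time is $O(\sum_j r2^{-j}\log k_j)=O(r\log s)$. At most $\min(r,12sh^2)$ elements remain. Sorting them costs $O(r\log s)$ if $r\le s^2$, and $O(\sqrt r\log^3r)=O(r)$ otherwise.

For $c=1,\dots,2s$, take as a pivot the least remaining value at which the cumulative multiplicity reaches $cr/(2s)$. Add the live boundary keys. Every component of $W_B\setminus\{\text{pivots}\}$ has multiplicity less than $r/(2s)$. It therefore contains at most $r/(2s)+2\cdot r/(4s)=r/s$ of the live $A_i$.

\emph{Matrices.} Let $s'=O(\min(r,s)+1)$ be the number of thresholds. Only sites with live keys have factors in \eqref{product} that depend on the threshold. Read the product in portions containing $s'$ such sites each, except possibly the last. Multiply out consecutive constant factors while reading, so that a portion has $O(s')$ factors.

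Put these factors in a balanced product tree. Sweep the thresholds in increasing order, and update a factor whenever one of its keys is passed. This gives the product of the portion at all thresholds in time $O(s'\log s')$. Multiply the results into $s'$ running products. The total time is $O(\ell+(r+s')\log s')=O(\ell+r\log s)$, and the memory is $O(s)$.
\end{proof}

\subsubsection{The algorithm}

A call receives a valid chain with $m$ sites and a window containing all its values $u_i$. If $m=1$, the solution is the least weighted median of three keys. Otherwise the chain is divided into
\[
K(m)=\max\Big(2,\ \min\big(q,\ \big\lfloor m/\lceil\log m\rceil^5\big\rfloor\big)\Big)
\]
blocks of lengths differing by at most one. They inherit the window. The call then uses three operations.

\medskip\noindent\textbf{Opening.} Only blocks that have a neighbouring block in their chain are opened. If $B$ is inactive, we compute its single matrix $Q_B$. Otherwise we choose an end site of $B$ adjacent to a neighbouring block, and call it the \emph{anchor}. We build a table of order $s(\ell/r)$, where
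\begin{equation}\label{order}
s(z)=\min\big(q,\ 2^{\lceil z\rceil+2}\big).
\end{equation}
For $r=0$ we take order $8$. We then start a binary search, among the thresholds of the table, for the value of $u$ at the anchor. The current threshold $\theta_B$ is always the next one that this search needs to test. Since $r\log s(\ell/r)\le4\ell$, opening takes time $O(\ell)$.

\medskip\noindent\textbf{Search step.} We apply Lemma \ref{safe} to a chain, record the two end labels of the returned block at its current threshold, and advance the binary search of that block.

\medskip\noindent\textbf{Closing.} When the search of $B$ ends, the value at the anchor is known to lie in a set $V$, which is a single pivot or a component of $W_B\setminus\{\text{pivots}\}$. Let $C\subseteq B$ be the maximal interval that contains the anchor and on which $u\in V$. Put $R=B\setminus C$, which is an interval.

If $R\neq\emptyset$, we cut the chain between $C$ and $R$ by Lemma \ref{cut}(a), and $R$ becomes a block with window $W_B$. If $V$ is an open interval, $C$ becomes a block with window $V$. If $V$ is a point, we output $u$ on $C$ and remove $C$ by Lemma \ref{cut}(b).

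Finally we consider every block that is new or has lost a neighbour. If it is alone in its chain, that chain is solved at once by a recursive call. Otherwise the block is opened, and any earlier search in it is abandoned.

\begin{lemma}\label{close}
The interval $C$, and the direction of the jump between $C$ and $R$, can be found in time $O(\ell)$ and memory $O(1)$.
\end{lemma}
\begin{proof}
Within $B$, the condition $u_i\in V$ is decided by comparisons with at most two thresholds of the table. The binary search has tested each such threshold $\theta$, so the labels $[u_i>\theta]$ are known at both ends of $B$.

Apply \eqref{level} to the current chain. It shows that, for the votes $[\kappa>\theta]$, the labelling $[u_i>\theta]$ of $B$ is the least minimizer of $H_B$ with these end labels. Equivalently, it is the unique lexicographic minimizer of $(H_B(y),\sum y_i)$ with these end labels.

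Scan $B$ and keep, for each of the two possible labels of the current site, the best pair of costs so far. With each pair keep the first and the last place where the corresponding labelling changes. This gives the change nearest to the anchor. The nearest such change, over the at most two thresholds, is the end of $C$, and the threshold responsible for it gives the direction. If there is no change, then $C=B$.
\end{proof}

\subsubsection{Pseudocode}

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\quad\=\kill
\textsc{Flat-Distance}\\
\>compute $A_n$ and $M$; \ $total\leftarrow0$\\
\>\textsc{Solve}(full chain, $(-M,M)$)\\
\>\textbf{return} $total$\\[1ex]
\textsc{Solve}(chain $I$, window $W$)\\
\>\textbf{if} $|I|=1$ \textbf{then} output $u$ on $I$, add $E_I(u)$ to $total$, and \textbf{return}\\
\>divide $I$ into $K(|I|)$ blocks with window $W$ and open them\\
\>\textbf{while} this call has a chain left \textbf{do}\\
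\>\>make a search step in one of its chains; let $B$ be the block returned\\
\>\>\textbf{if} the search of $B$ has ended \textbf{then}\\
\>\>\>find $V$, $C$ and $R$\\
\>\>\>\textbf{if} $R\ne\emptyset$ \textbf{then} cut between $C$ and $R$ and subtract $2M$ from $total$\\
\>\>\>\textbf{if} $V$ is a point \textbf{then}\\
\>\>\>\>output $u$ on $C$, add the terms of its keys to $total$, and remove $C$\\
\>\>\>\textbf{else} make $C$ a block with window $V$\\
\>\>\>\textbf{for} each block $G$ that is new or has lost a neighbour \textbf{do}\\
\>\>\>\>\textbf{if} $G$ is alone in its chain \textbf{then} \textsc{Solve}(that chain, $W_G$) and discard it\\
\>\>\>\>\textbf{else} open $G$
\end{tabbing}

By Lemma \ref{cut}, all chains remain valid, and $total$ plus the energies at $u$ of the unfinished chains is constant. By Lemma \ref{dual} this constant is $F(\mu,\nu)$. So the output is correct. Termination follows from the next bound.

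\subsubsection{Complexity $O(n\log^*S+n\log n/\log S)$ of the algorithm}

\begin{proof}[Proof of Theorem \ref{main}(a)]
\emph{Depth.} A call of size $m$ makes calls of size at most $m'=\lceil m/K(m)\rceil$. We have
\[
m'\le\lceil m/2\rceil\qquad\text{and}\qquad m'\le\max\big(\lceil m/q\rceil,\ 2\lceil\log m\rceil^5+1\big).
\]
For a suitable constant $m_0$ and $m\ge\max(q,m_0)$, this gives $m'\le\max(2m/q,\sqrt m)\le m/\sqrt q$. For $m\le q$ it gives $m'=O(\log^5m)$. So the number of levels of the recursion is
\[
D=O(\log n/\log q+\log^*q).
\]

\emph{Stages.} Suppose that a site lies in a block with $\iota\in\{0,1,2\}$ neighbouring blocks, in a call of depth $h$. Define its \emph{stage} as $3h+2-\iota$. The stage never decreases, and it takes $O(D)$ values. It strictly increases in three situations:
\begin{itemize}
\item the site enters a recursive call;
\item its block loses a neighbour;
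\item it belongs to the part $R$ of a closing, since $R$ is cut off from the neighbour at the anchor.
\end{itemize}
Call an opening \emph{fresh} if it follows one of these events or is an initial opening of the first call. The total length of the blocks in fresh openings is $O(nD)$.

Every other opening is that of a part $C$ directly after a closing. It can be charged to that closing. Such a block $C$ has no live boundary key, because the old live boundary keys were pivots and a new one equals $\pm M$.

\emph{Total length of the closed blocks.} Define $z_0=1$ and $z_{j+1}=z_j\,s(z_j)/4$, and let $N$ be the first index with $z_N>n$. Then $z_{j+1}\ge2z_j$ and $z_{j+1}\ge\min(2^{z_j},z_jq/4)$. Since $q/4\ge q^{1/3}$,
\[
N=O(\log^*q+\log n/\log q).
\]
Give a block the potential
\[
\Phi(\ell,r)=\sum_{j=1}^N\min(\ell,\ rz_j).
\]
The sum of $\Phi$ over all unfinished blocks is at most $nN$ at the start. It does not increase when a block is divided or removed, or when a window shrinks. There are three kinds of closings.
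\begin{enumerate}
\item $r=0$. The block was active because of a boundary key, so its opening was fresh. These closings have total length $O(nD)$.
\item $r\ge1$ and $|R|>\ell/2$. More than half of the sites increase their stage. These closings also have total length $O(nD)$.
\item $r\ge1$ and $|R|\le\ell/2$. Choose $j<N$ with $z_j\le\ell/r<z_{j+1}$. Before the closing, term $j+1$ of the potential equals $\ell$. Afterwards $R$ contributes at most $\ell/2$ to this term. The part $C$ is removed or has at most $r/s(z_j)$ live keys $A_i$, so it contributes at most
\[
\frac{r}{s(z_j)}\,z_{j+1}=\frac{rz_j}4\le\frac\ell4.
\]
The potential drops by at least $\ell/4$. These closings have total length at most $4nN$.
\end{enumerate}
Apart from operations on the trees of Lemma \ref{safe}, all openings and closings therefore take time $O(n(D+N))$.

\emph{Search steps and tree operations.} Fix a call of size $m$ and one of its initial blocks. Every part of it that is opened in this call contains one of its two end sites, so at most two such parts exist at a time. Hence the call holds $O(K(m))$ blocks.

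After the initial opening, a fresh opening of such a part requires the number of neighbours to fall from two to one. This happens at most once for the initial block. Every opening that is not fresh divides $r$ by at least $8$, and it gives an inactive block once $r=0$. The initial block thus gives rise to $O(\log m)$ openings in this call.

Each opening accounts for $O(\log m)$ search steps, each of cost $O(\log^3m)$. The call therefore spends $O(K(m)\log^5m)=O(m)$ on search steps and tree operations. Calls of equal depth have disjoint sets of sites, so the sum is $O(nD)$.

The total running time is
\begin{equation}\label{time}
O\big(n(D+N)\big)=O(n\log^*S+n\log n/\log S).
\end{equation}

\emph{Memory.} A call holds $O(q)$ blocks, each with a table of size $O(q)$. There are $O(\log n)$ nested calls, and only one table is under construction at a time. The memory is $O(q^2\log n+q\log^2n)=O(q^3)=O(S)$.
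\end{proof}

\subsection{Computing the flat distance for integer masses}

The iterated logarithm enters \eqref{time} through short chains and through tables of small order. For machine integers both can be handled directly.

We use the following result of P\u{a}tra\c{s}cu and Thorup \cite{PT}. A set of $k$ words of $w$ bits can be maintained deterministically in memory $O(k)$, with insertion, deletion, rank and selection in time $O(1+\log k/\log w)$. Our keys have $O(w)$ bits, even with a site index appended to distinguish equal values. So these operations take constant time on sets of $\log^{O(1)}n$ keys. In particular, such sets can be sorted in linear time.

\subsubsection{The algorithm}

The next lemma is the dynamic program of \cite[Section 4.2]{KPR}, a dual form of the one in \cite{JMC}, run with this data structure.

\begin{lemma}\label{short}
For machine integers, the least minimizer of a chain with $m\le\lceil\log n\rceil$ sites can be found in time and memory $O(m)$.
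\end{lemma}
\begin{proof}
Put $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ for $t<0$. Minimize the left boundary term, the terms $d_j|v_j-A_j|$ with $j\le i$, and the links between these sites, subject to $v_i=t$. Let $\varphi_i(t)$ be the right derivative of this minimum. Starting from $\varphi_{p-1}(t)=\sigma(t-b)$, we have
\[
\varphi_i(t)=\max\big(-1,\min(1,\varphi_{i-1}(t))\big)+d_i\,\sigma(t-A_i).
\]
Store the two limits of this nondecreasing step function, and keep its jumps in an ordered set. Each site inserts one jump. Truncation to $[-1,1]$ deletes jumps at the two ends and shortens at most two more. It also finds $\lambda_i^\pm=\inf\{t:\varphi_i(t)\ge\pm1\}$. There are $O(m)$ operations in all.

The least optimal $v_i$ for a given $v_{i+1}$ is the least $t$ with $\varphi_i(t)+\sigma(t-v_{i+1})\ge0$. So the least minimizer is recovered from $v_{p'+1}=b'$ by $v_i=\min(\lambda_i^+,\max(\lambda_i^-,v_{i+1}))$.
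\end{proof}

\begin{lemma}\label{fasttables}
For machine integers, a table of order $s\le\lceil\log n\rceil$ can be built in time $O(\ell)$ and memory $O(\log^3n)$.
\end{lemma}
\begin{proof}
Choose the pivots as in Lemma \ref{tables}. Every list that is sorted has $O(\log^3n)$ elements and is now sorted in linear time, so this costs $O(\ell)$. Let $s'=O(\min(\ell,\log n))$ be the number of thresholds.

Divide the sites of $B$ other than its ends $p,p'$ into consecutive groups of $\lceil\log n\rceil$ sites, the last possibly shorter. If there are no such sites, the table is computed directly. Otherwise, since $L\otimes L=L$,
\[
Q_B=T_p\otimes\bigotimes_G\,(L\otimes Q_G\otimes L)\otimes T_{p'},
\]
where $G$ runs through the groups in order.

Fix $G$ and $\alpha,\beta\in\{0,1\}$. Use Lemma \ref{short} to solve the chain on $G$ with boundary values $(2\alpha-1)M$ and $(2\beta-1)M$. The entry $(\alpha,\beta)$ of $L\otimes Q_G\otimes L$ at a threshold $\theta$ is the minimum of $H$ for this chain with the votes $[\kappa>\theta]$. By \eqref{level}, it is attained at the level set of the solution. So it is the sum of the coefficients $\omega$ of those terms $\omega|\xi-\xi'|$ of the optimal energy, links included, for which $\theta$ lies between $\xi$ and $\xi'$.

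Each term contributes a constant on a range of thresholds, and two rank queries find this range. A difference array gives the entry at all thresholds in time $O(|G|+s')$. We multiply the resulting matrices into $s'$ running products. The total time is $O(\ell+(1+\ell/\log n)s')=O(\ell)$.
\end{proof}

We make two changes to \textsc{Solve}. A call with at most $\lceil\log n\rceil$ sites is answered by Lemma \ref{short}. The order \eqref{order} is replaced by
\[
s(z)=\min\Big(q,\ \max\big(2^{\lceil z\rceil+2},\ \lceil\log n\rceil\big)\Big).
\]
Whenever this exceeds the old order, it equals $\lceil\log n\rceil$, and we use Lemma \ref{fasttables}. Opening therefore still takes time $O(\ell)$.

\subsubsection{Complexity $O(n\log n/\log S)$ of the algorithm}

\begin{proof}[Proof of Theorem \ref{main}(b)]
The new function $s$ is nondecreasing and takes values in $[8,q]$. So the proof of part (a) again gives time $O(n(D+N))$ and memory $O(S)$.

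After $O(\log n/\log q)$ levels, a call has size at most $\max(q,m_0)$. Two further levels reduce the size to $O((\log\log n)^5)$, and $O(1)$ more bring it to at most $\lceil\log n\rceil$. Thus $D=O(\log n/\log q)$.

Moreover $z_1\ge(\log n)/4$, so $z_3\ge\log n$. Hence $s(z_j)=q$ for $j\ge3$, and $N=O(\log n/\log q)$.
\end{proof}

\subsection{Performance in comparison with median selection}

Linear time is optimal, since the distance depends on every mass. Theorem \ref{main}(b) attains it with memory $O(n^\varepsilon)$. For real masses, the following reduction gives a point of comparison.

\begin{proposition}
Let $k$ be odd, and let $c$ be the median of $c_1,\dots,c_k\in(0,1)$. Put $n=k+3$,
\[
(A_1,\dots,A_n)=(1,c_1,\dots,c_k,0,1),\qquad(d_1,\dots,d_{n-1})=\big(1,\tfrac1k,\dots,\tfrac1k,1\big).
\]
Then $u_i=c$ for all $i$, and $F(\mu,\nu)=2+\frac1k\sum_j|c_j-c|$.
\end{proposition}
\begin{proof}
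Let $v$ be any vector, $\tau$ the sum of its links, and $\bar v$ the midpoint of its range. The keys at each of the two end sites cost at least $1$, and $|v_i-\bar v|\le\tau/2$. The energy is therefore at least $2+\tau/2+\frac1k\sum_j|c_j-\bar v|$. This bound is smallest exactly when $\tau=0$ and $\bar v=c$, and the constant vector $c$ attains it.
\end{proof}

Each entry of this instance can be computed from $(c_j)$ in constant time, so the reduction needs only constant memory. Theorem \ref{main}(a) thus extends the bound of \cite{Fred} from the median to the flat distance. Chan \cite{Chan} proved that deterministic comparison-based multipass algorithms for the median need time $\Omega(n\log^*(n/S)+n\log n/\log S)$ with $S$ cells. For $S\le n^{1-\varepsilon}$ this has the same order as our bound. Our model also allows arithmetic and random access, so his lower bound does not apply to it, and we do not claim that Theorem \ref{main}(a) is optimal. All bounds here are worst-case asymptotic bounds; we report no numerical tests.

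\end{document}
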